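\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\rm T}}
\newcommand{\Pw}{\mathcal P}
\DeclareMathOperator{\tr}{tr}

\title{Power-optimal designs over all tests: Kiefer's $M$-optimality,\\ $A$-optimality and multi-arm cluster randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-optimal designs are usually derived for a fixed test. Kiefer's $M$-optimality asks instead for the largest minimum power over all designs and all tests, against all treatment effects of a given Euclidean size. We show that, in the normal linear model, no test can guarantee more power than the $F$-test has at the \emph{harmonic mean} of the eigenvalues of the information matrix. The bound holds at every level and effect size, with the variance either known or estimated on at least two degrees of freedom. The harmonic mean cannot be lowered, and the bound fails with one degree of freedom. Consequently, a design analysed by the $F$-test is optimal among all designs and tests, at every level and effect size, if and only if it is variance balanced and $A$-optimal. This establishes the $M$-optimality of equal allocation, balanced incomplete block designs, Latin squares and all generalized Youden designs, including those that are not $D$-optimal. For multi-arm cluster randomized trials we determine when the usual chi-square analysis is optimal and bound the possible saving in clusters when it is not.
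\end{abstract}

\section{Introduction}

An investigator planning a comparison of several treatments chooses an allocation and a test, and wants the pair to guarantee as much power as possible. Most of the design literature fixes the test. The power of the $F$-test or of a chi-square test increases with a noncentrality parameter, so the design problem reduces to optimizing a quadratic form. This approach goes back to Wald (1943). It is followed by Singh and Davidov (2020) and Baldi Antognini et al.\ (2021) for the one-way layout, and by Wani and Singh (2026) for multi-arm cluster randomized trials (CRTs) with arm-specific cluster sizes and intracluster correlations (ICCs).

Fixing the test is not an innocent step. The $F$-test is maximin on the contours of its own noncentrality parameter (Wald, 1942; Lehmann and Romano, 2005, Chapter 8), but these contours change with the design. An unbalanced design should be analysed by a test that favours its poorly estimated contrasts. Comparing designs through the $F$-test therefore handicaps the competitors of a balanced design, and leaves open whether one of them would win if properly analysed.

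Kiefer (1958, 1959) formulated the criterion without this handicap and called it $M$-optimality. It maximizes, over designs and tests together, the minimum power at a prescribed distance from the null hypothesis. The criterion is hard to verify because the maximin test of an unbalanced design has no known closed form. The classical results for symmetrical designs concern other criteria, namely $D$-, $A$-, $E$- and universal optimality (Kiefer, 1958, 1975). The link between $D$-optimality and testing, through the type D regions of Isaacson (1951), describes only the curvature of the power function at the null. We know of no earlier proof of $M$-optimality at a fixed level and distance, even for equal allocation among three treatments.

Some neighbouring problems are better understood. Minimax detection with unequal variances has been studied asymptotically and up to constant factors (Ingster and Suslina, 2003; Chhor et al., 2022). Hayter and Liu (1992) studied maximin tests for the range of several normal means. Yu et al.\ (2026) showed that an isotropic design maximizes the worst-case growth rate of a safe test. None of these results compares the exact power of all tests across designs.

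This article makes that comparison. Its main result is a sharp upper bound on the guaranteed power of any test in terms of the $A$-criterion of the design. The proof never identifies the maximin test. We show that the power function of an arbitrary test, read on the scale of the $F$-test, is a supersolution of a \emph{linear} elliptic equation, and we compare it with an explicit solution built from a harmonic quadratic polynomial. The first step constrains the derivatives of a Gaussian convolution by the Neyman--Pearson lemma, a device also used for randomized smoothing by Mohapatra et al.\ (2020). It also uses a version of the classical Tur\'an inequality for modified Bessel functions.

Section 2 gives the model and the criteria. Section 3 states the bound and characterizes the optimal designs. Section 4 treats CRTs, Section 5 re-examines a trial, and Section 6 concludes. All proofs are in the Appendix.

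\section{Model formulation and design criterion}

\subsection{Model}

Under a design $d$ we observe
\begin{equation}\label{model}
Y\sim N(A_d\tau+B_d\zeta,\ \sigma^2V_d),
\end{equation}
where $\tau\in\R^K$, $K\ge2$, is the parameter of interest, $\zeta$ is an unrestricted nuisance parameter and $V_d$ is a known positive definite matrix. The null hypothesis is $\tau=0$. For $K+1$ treatments with means $\theta_0,\dots,\theta_K$, we take $\tau=P\theta$, where the rows of $P$ are orthonormal contrasts. Then $|\tau|^2=\sum_\ell(\theta_\ell-\bar\theta)^2$.

A design is \emph{connected} if $\tau$ is estimable. Its information matrix $C_d$ is then defined by $\operatorname{Cov}(\hat\tau)=\sigma^2C_d^{-1}$, where $\hat\tau$ is the generalized least squares estimator. We write $f$ for the number of error degrees of freedom, and $f=\infty$ when $\sigma$ is known. Let $\Pw_\alpha(\lambda)$ be the power of the level $\alpha$ $F$-test with $(K,f)$ degrees of freedom at noncentrality $\lambda$. When $f=\infty$, the ``$F$-test'' is the chi-square test.

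\subsection{Design criteria}

Fix $\alpha\in(0,1)$ and $c>0$. The \emph{guaranteed power} of a possibly randomized test is the infimum of its power over
\[
\Delta_c=\{(\tau,\zeta,\sigma):|\tau|\ge c\sigma\}.
\]
Let $M_{\alpha,c}(d)$ be the supremum of the guaranteed power over all level $\alpha$ tests. For a disconnected design, some point of $\Delta_c$ has the same distribution as a null point, so $M_{\alpha,c}(d)=\alpha$.

\begin{definition}
A design is \emph{$M$-optimal} in a class $\mathcal D$, at $(\alpha,c)$, if it maximizes $M_{\alpha,c}$ over $\mathcal D$. A pair consisting of a design and a level $\alpha$ test is \emph{optimal} if its guaranteed power equals $\sup_{d\in\mathcal D}M_{\alpha,c}(d)$.
\end{definition}

\begin{definition}
For a connected design, let $e(d)$ be the smallest eigenvalue of $C_d$, and let
\[
h(d)=K/\tr C_d^{-1}
\]
be the harmonic mean of its eigenvalues. The design is \emph{variance balanced} if $C_d$ is a multiple of $I$, that is, if $e(d)=h(d)$. It is \emph{$A$-optimal} if it maximizes $h$.
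\end{definition}

We assume that all connected designs in $\mathcal D$ have the same $f$. This holds for one-way, block and row--column designs of given size. We call $\mathcal D$ \emph{convex} if, for all connected $d_0,d_1\in\mathcal D$ and $\varepsilon\in[0,1]$, some $d\in\mathcal D$ satisfies $C_d\succeq(1-\varepsilon)C_{d_0}+\varepsilon C_{d_1}$. Classes of approximate designs are typically convex.

\section{Designs for the normal linear model}

\subsection{A bound for all tests}

The $F$-test guarantees power $\Pw_\alpha(c^2e(d))$. The next theorem limits how much any other test can add.

\begin{theorem}\label{bound}
Let $2\le f\le\infty$. For every connected design $d$, every $\alpha\in(0,1)$ and every $c>0$,
\begin{equation}\label{main}
\Pw_\alpha\bigl(c^2e(d)\bigr)\ \le\ M_{\alpha,c}(d)\ \le\ \Pw_\alpha\bigl(c^2h(d)\bigr).
\end{equation}
The second inequality is strict unless $d$ is variance balanced. The result remains true if $\Delta_c$ is replaced by the contour $|\tau|=c\sigma$, or if an unknown $\sigma$ is restricted to a half-line $[\sigma_0,\infty)$.
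\end{theorem}

Since the harmonic mean is at most the geometric and arithmetic means, \eqref{main} implies the corresponding bounds in terms of $\det C_d$ and $\tr C_d$. No further improvement of this kind is possible, for any design.

\begin{theorem}\label{sharp}
Let $d$ be connected and $0<h'<h(d)$. For every sufficiently small $\alpha$, we have $M_{\alpha,c}(d)>\Pw_\alpha(c^2h')$ for all sufficiently small $c$.
\end{theorem}

\begin{remark}\label{onedf}
The condition $f\ge2$ is necessary. If $f=1$ and $d$ is connected but not variance balanced, the upper bound in \eqref{main} fails for some $(\alpha,c)$.
\end{remark}

\subsection{Maximin designs}

The following theorem identifies the designs for which the standard analysis cannot be beaten by any change of design or test.

\begin{theorem}\label{char}
Let $2\le f\le\infty$ and let $d^*\in\mathcal D$ be connected. The following statements are equivalent.
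\begin{enumerate}
\item[(i)] The design $d^*$ with the $F$-test is an optimal pair at every $(\alpha,c)$.
\item[(ii)] The design $d^*$ is variance balanced and $A$-optimal in $\mathcal D$.
\end{enumerate}
When they hold, $M_{\alpha,c}(d)<M_{\alpha,c}(d^*)$ for every $(\alpha,c)$ and every $d\in\mathcal D$ that is disconnected or has $C_d\ne C_{d^*}$. If $\mathcal D$ is convex, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The design $d^*$ with the $F$-test is an optimal pair at some $(\alpha,c)$.
\end{enumerate}
\end{theorem}

In particular, a variance balanced design is $M$-optimal at every $(\alpha,c)$ exactly when it is $A$-optimal. Kiefer (1975) proved that balanced block designs and generalized Youden designs are $A$-optimal among all designs with the same numbers of treatments and the same block or row--column layout. These designs are variance balanced, which gives the following corollary.

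\begin{corollary}\label{classical}
Suppose that the errors are independent and homoscedastic, and that $\sigma$ is known or $f\ge2$. Equal allocation in the one-way layout, balanced incomplete block designs, Latin squares, Youden squares and all generalized Youden designs are $M$-optimal in their respective classes, at every level and effect size.
\end{corollary}

\begin{remark}
The $6\times6$ generalized Youden design for four treatments is not $D$-optimal (Kiefer, 1975), yet it is $M$-optimal by Corollary~\ref{classical}. So a bound in terms of the determinant would not suffice for the corollary. For guaranteed power, the decisive criterion is the one usually associated with estimation.
\end{remark}

\section{Designs for cluster randomized trials}

We use the setting of Wani and Singh (2026), with normal responses. Arm $\ell\in\{0,\dots,K\}$ receives a proportion $\pi_\ell$ of the $m$ clusters. Its clusters have size $n_\ell$ and known ICC $\rho_\ell\in(0,1)$. Put $r_\ell=n_\ell/\{1+(n_\ell-1)\rho_\ell\}$, so that the mean of arm $\ell$ has variance $\sigma^2/w_\ell$ with $w_\ell=m\pi_\ell r_\ell$. When $\sigma$ is known, the noncentrality parameter and power formula of that paper are exact. Design variables are treated as continuous.

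With fixed cluster sizes, the allocation $\pi_\ell\propto r_\ell^{-1}$ gives $w_\ell=m/A$ in every arm, where $A=\sum_\ell r_\ell^{-1}$. When the sizes are also chosen, subject to $\sum_\ell\pi_\ell n_\ell=\eta$, define the matrix $H$ by
\[
H_{\ell j}=\sqrt{\rho_\ell\rho_j}+\sqrt{(1-\rho_\ell)(1-\rho_j)}/\eta .
\]
Wani and Singh construct from its leading eigenvector a design with $w_\ell=m/\Lambda$ in every arm, where $\Lambda$ is the largest eigenvalue. We call these the \emph{equal-precision designs}. Unless one arm dominates, they are the maximin designs of that paper for the chi-square test against a range of at least $\delta$.

A range of at least $\delta$ implies $|\tau|^2\ge\delta^2/2$, with equality at $\theta=(\delta/2,-\delta/2,0,\dots,0)$. The power guarantee of an equal-precision design therefore holds unchanged on the larger set $\Delta_c$ with $c^2\sigma^2=\delta^2/2$. The next theorem compares this guarantee with the best possible one on $\Delta_c$.

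\begin{theorem}\label{crt}
Let $\sigma$ be known, and fix any $(\alpha,c)$.

\smallskip\noindent\textbf{Case 1 (fixed cluster sizes).} No allocation and test guarantee more power than $\Pw_\alpha(c^2m/B_1)$, where
\[
B_1=\frac1{K+1}\Bigl(\sum_{\ell=0}^Kr_\ell^{-1/2}\Bigr)^2 .
\]
Some allocation forms an optimal pair with the chi-square test if and only if $r_0=\dots=r_K$. That allocation is then the balanced one.

\smallskip\noindent\textbf{Case 2 (optimized cluster sizes).} No design and test guarantee more power than $\Pw_\alpha(c^2m/B_2)$, where
\[
B_2=\mathbf 1\T H\mathbf 1/(K+1).
\]
Some design forms an optimal pair with the chi-square test if and only if the row sums of $H$ are equal. That design is then the equal-precision one.
\end{theorem}

With the chi-square test, the equal-precision designs guarantee $\Pw_\alpha(c^2m/A)$ and $\Pw_\alpha(c^2m/\Lambda)$. Any competitor with the same guarantee must therefore use at least the fraction $B_1/A$, respectively $B_2/\Lambda$, of their clusters. These fractions do not depend on the level or the target power.

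Because Theorem~\ref{bound} allows an unknown variance, it also gives an exact result when the ICC is unknown.

\begin{corollary}\label{icc}
Let $y_{ij}=\theta_{\ell(i)}+u_i+\epsilon_{ij}$, with a common cluster size $n$ and independent centred normal effects whose variances $\sigma_u^2\ge0$ and $\sigma_\epsilon^2>0$ are unknown. Let $m\ge K+3$ be a multiple of $K+1$. For every $(\alpha,c)$, equal allocation with the $F$-test on cluster means maximizes, over all allocations and all level $\alpha$ tests, the minimum power on $|\tau|^2\ge c^2(\sigma_u^2+\sigma_\epsilon^2/n)$. Every other allocation is strictly worse.
\end{corollary}

\section{Numerical study}

For the seven-arm WASH Benefits Bangladesh trial, Wani and Singh (2026) use the planning values
\begin{align*}
\rho&=(0.037,0.016,0.093,0.068,0.006,0.062,0.027),\\
r&=(5.063,6.387,4.096,4.478,5.825,4.580,6.024).
\end{align*}
The trial allocation was $(1/4,1/8,\dots,1/8)$, with average cluster size $\eta=6.25$. These values give $A=1.378$, $B_1=1.369$, $\Lambda=1.346$ and $B_2=1.341$. Table~\ref{wash} expresses each guaranteed power as $\Pw_\alpha(c^2m\kappa)$.

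\begin{table}[ht]
\centering
\caption{Guaranteed noncentrality per cluster for the WASH trial}\label{wash}
\begin{tabular}{llr}
\toprule
Design&Test&$\kappa$\\
\midrule
Trial allocation and sizes&any&$\le0.685$\\
Equal precision, trial sizes&chi-square&$0.726$\\
Any allocation, trial sizes&any&$\le0.731$\\
Equal precision, optimized sizes&chi-square&$0.743$\\
Any allocation and sizes&any&$\le0.746$\\
\bottomrule
\end{tabular}
\end{table}

By Theorem~\ref{crt}, neither equal-precision design is exactly optimal with the chi-square test. However, $B_1/A=0.994$ and $B_2/\Lambda=0.996$, so no competitor can save even $1\%$ of the clusters. In contrast, the trial allocation needs at least $6\%$ more clusters than the equal-precision allocation, however it is analysed.

\section{Summary and Discussion}

The guaranteed power of the best test lies between the powers of the $F$-test at the smallest eigenvalue and at the harmonic mean of the eigenvalues of the information matrix. The upper bound is sharp, and it reduces the $M$-optimality of a variance balanced design to its $A$-optimality. Since $V_d$ in \eqref{model} is arbitrary, the results also cover longitudinal and multilevel trials whose covariance is known up to a scalar.

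Three limitations remain. First, our designs are fixed in advance. Kiefer (1958) showed that choosing the design at random can improve power near the null. Second, the results are exact for normal responses, and we make no finite-sample claim for binary outcomes. Third, the alternatives are Euclidean. On the smaller set of means with range at least $\delta$, other tests can exceed our bound, and we have not determined the optimal pair there.

\section*{Appendix}

For a connected design, the canonical form of \eqref{model} consists of the independent and jointly sufficient statistics
\[
X\sim N_K(\sigma\nu,\sigma^2I),\qquad X'\sim N(\zeta',\sigma^2I),\qquad S\sim\sigma^2\chi^2_f .
\]
Here $\nu=C_d^{1/2}\tau/\sigma$ and $\zeta'$ is unrestricted. The statistic $S$ is absent when $f=\infty$. The alternative $\Delta_c$ becomes $\nu\T C_d^{-1}\nu\ge c^2$. We write $\nabla^2$ for the Laplacian and put $b=K/2$.

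Call a measurable function $\psi(X,S)$ with values in $[0,1]$ a \emph{reduced acceptance function} if $Q(\nu)=\E\psi$ does not depend on $\sigma$ at fixed $\nu$. The function $Q$ is smooth, and we compute it at $\sigma=1$.

\section*{Proof of Theorem~\ref{bound}}

The proof requires five lemmas. The first is the usual Hunt--Stein averaging argument, which we include to cover the restriction $\sigma\ge\sigma_0$.

\begin{lemma}\label{reduce}
There is a reduced acceptance function with $Q(0)\ge1-\alpha$ and $Q(\nu)\le1-M_{\alpha,c}(d)$ whenever $\nu\T C_d^{-1}\nu=c^2$. This also holds for the two variants in Theorem~\ref{bound}.
\end{lemma}

\begin{proof}
Acceptance functions form a weak$^*$ sequentially compact set, on which acceptance probabilities are weak$^*$ continuous. Hence some acceptance function $\psi_0(x,x',s)$ attains $M_{\alpha,c}(d)$.

Integrate $x'$ against $N(0,TI)$. For $\sigma^2<T$, this averages the acceptance probability over $\zeta'\sim N(0,(T-\sigma^2)I)$. A weak$^*$ limit along $T\to\infty$ is a function $\psi_1(x,s)$ with the same level and power guarantee. If $f=\infty$, we are done.

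Otherwise consider $T^{-1}\int_0^T\psi_1(e^yx,e^{2y}s)\,dy$. At fixed $\nu$, its expectations under $\sigma$ and under $1$ differ by at most $2|\log\sigma|/T$. Moreover, $e^y\sigma\ge\sigma_0$ for all $y\ge0$ outside a bounded interval. A weak$^*$ limit along $T\to\infty$ therefore has the required properties.
\end{proof}

We now fix a \emph{reference $F$-test}, of any level in $(0,1)$, and write its acceptance region as
\[
(1-\omega)|X|^2-\omega S\le t .
\]
If $f<\infty$, then $t=0$ and $0<\omega<1$, and we put $a=\omega f/2$. If $f=\infty$, then $\omega=0$ and $t>0$, and we put $a=t/2$ and read $\omega S$ and $\omega f$ as zero. In both cases $a>0$, and $a\ge\omega$ because $f\ge2$.

Let $\Phi$ be the entire solution of
\begin{equation}\label{ode}
x\Phi''+(b+\omega x)\Phi'=a\Phi,\qquad\Phi(0)=1 .
\end{equation}
Thus $\Phi(x)={}_1F_1(-f/2;b;-\omega x)$ if $f<\infty$, and $\Phi(x)={}_0F_1(;b;ax)$ if $f=\infty$. With
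\[
\mathcal A=\nabla^2+\omega\,\nu\cdot\nabla,\qquad\mathcal L=\mathcal A-2a,
\]
equation \eqref{ode} says that $\mathcal L[\Phi(|\nu|^2/2)]=0$.

Let $q(x)$ be the acceptance probability of the reference test at $|\nu|^2=2x$. It is a Poisson($x$) mixture of central beta or chi-square probabilities. Termwise differentiation gives
\begin{equation}\label{qprime}
-q'(x)=
\begin{cases}
\dfrac{\omega^b(1-\omega)^{f/2}}{b\,B(b,f/2)}\,e^{-x}\,{}_1F_1(b+f/2;b+1;\omega x),&f<\infty,\\[3mm]
\dfrac{a^be^{-a}}{\Gamma(b+1)}\,e^{-x}\,{}_0F_1(;b+1;ax),&f=\infty .
\end{cases}
\end{equation}
By Kummer's transformation, $-q'(x)$ is a positive multiple of $e^{-(1-\omega)x}\Phi'(x)$ in both cases. Therefore
\begin{equation}\label{link}
q''/q'+1-\omega=\Phi''/\Phi' .
\end{equation}

\begin{lemma}\label{riccati}
Let $v=\Phi'$ and $L=v'/v$. On $[0,\infty)$ we have $v>0$ and $L\ge0$. The function $L$ is nonincreasing, and $xL(x)$ is nondecreasing.
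\end{lemma}

\begin{proof}
Differentiating \eqref{ode} gives
\begin{equation}\label{vode}
xv''+(b+1+\omega x)v'=(a-\omega)v,\qquad v(0)=a/b .
\end{equation}
Thus $(x^{b+1}e^{\omega x}v')'=(a-\omega)x^be^{\omega x}v$. As $a\ge\omega$, it follows that $v>0$ and $v'\ge0$.

Dividing \eqref{vode} by $v$ gives $x(L'+L^2)+(b+1+\omega x)L=a-\omega$. The derivative of this equation can be written as
\[
(x^{b+2}e^{\omega x}v^2L')'=-x^{b+1}e^{\omega x}v^2(L^2+\omega L)\le0,
\]
so $L'\le0$. In terms of $y=xL$, the same equation reads $y'+(b+y)L+\omega y=a-\omega$. Hence
\[
y''+(\omega+L)y'=-(b+y)L'\ge0 .
\]
Since $y'(0)=L(0)\ge0$, we obtain $y'\ge0$.
\end{proof}

In the next two lemmas $Z\sim N_K(0,I)$ and $S\sim\chi^2_f$ are independent, and
\[
W=(1-\omega)|Z|^2-\omega S .
\]

\begin{lemma}\label{turan}
Fix $\beta\in(0,1)$ and a unit vector $\mathbf e$. For $R\ge0$, let $A_R$ be the event of probability $\beta$ of the form
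\[
\{(1-\omega)|Z+R\mathbf e|^2-\omega S\le\text{constant}\},
\]
and put $p(R)=-\E[\mathbf e\cdot Z;A_R]$. Then $p(R)/R$ is positive and nonincreasing, and extends continuously to $R=0$.
\end{lemma}

\begin{proof}
Let $G_j(y,\lambda)$ and $g_j(y,\lambda)$ be the distribution function and density of $\chi^2_j(\lambda)-\omega S/(1-\omega)$, with independent terms. The Poisson mixture representation gives $\partial_\lambda G_j=-g_{j+2}$ and $G_j-G_{j+2}=2g_{j+2}$. Hence
\begin{equation}\label{rec}
2\partial_yg_{j+2}=g_j-g_{j+2},\qquad 2\partial_\lambda g_j=g_{j+2}-g_j .
\end{equation}
Define $y(\lambda)$ by $G_K(y(\lambda),\lambda)=\beta$, so that $y'=g_{K+2}/g_K$. Differentiating the probability of the event in $R$, with its threshold held fixed, gives
\begin{equation}\label{pR}
p(R)=2R\,g_{K+2}\bigl(y(R^2),R^2\bigr).
\end{equation}
By \eqref{rec},
\[
\frac{d}{d\lambda}\,g_{K+2}(y(\lambda),\lambda)=\frac{g_Kg_{K+4}-g_{K+2}^2}{2g_K}.
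\]
It remains to prove the Tur\'an inequality $g_Kg_{K+4}\le g_{K+2}^2$.

The density of $\chi^2_{K+2}(\lambda)$ is proportional to $y^be^{-y/2}\,{}_0F_1(;b+1;\lambda y/4)$. It is log-concave by Lemma~\ref{riccati} with $\omega=0$. The density of $S$ is log-concave because $f\ge2$. Convolution preserves log-concavity, so $g_{K+2}$ is log-concave in $y$. By \eqref{rec}, the ratio $g_K/g_{K+2}=1+2\partial_y\log g_{K+2}$ is then nonincreasing in $y$. Consequently,
\[
g_{K+2}(y-z)\le\frac{g_{K+2}(y)}{g_K(y)}\,g_K(y-z),\qquad z\ge0 .
\]
Integrating against the $\chi^2_2$ density of $z$ gives $g_{K+4}\le g_{K+2}^2/g_K$.
\end{proof}

The next lemma is the main step. It applies to an arbitrary reduced acceptance function, with no assumption of symmetry or convexity.

\begin{lemma}\label{super}
Let $\psi$ be a reduced acceptance function. On an open set where $0<Q\le q(0)$, define $\xi\ge0$ by $q(\xi(\nu))=Q(\nu)$, and put $U=\Phi(\xi)$. Then $U$ is smooth and
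\[
\mathcal LU\le0 .
\]
If $\xi(\nu_1)=0$ and $\mathcal LU(\nu_1)=0$ at some point $\nu_1$ of this set, then $Q(\nu)=q(|\nu-\nu_1|^2/2)$ for all $\nu$.
\end{lemma}

\begin{proof}
The function $q$ is analytic, decreases to zero, and has $q'<0$ on $[0,\infty)$. Hence $\xi$ is well defined and smooth. Fix $\nu$, and abbreviate $\psi(\nu+Z,S)$ to $\psi$.

\medskip\noindent\textbf{Part I: Moments.}
Differentiating the normal density gives $\E[\psi Z]=\nabla Q$ and $\E[\psi|Z|^2]=\nabla^2Q+KQ$. If $f<\infty$, differentiating the identity $\E_{\sigma\nu,\sigma}\psi=Q(\nu)$ at $\sigma=1$ gives
\[
\E[\psi(|Z|^2+S)]=(K+f)Q-\nu\cdot\nabla Q .
\]
In both cases, therefore,
\begin{equation}\label{moment}
\E[\psi W]=\mathcal AQ+\{K-\omega(K+f)\}Q .
\end{equation}

\medskip\noindent\textbf{Part II: Comparison at equal acceptance probability.}
Put $\beta=Q(\nu)$ and $p_1=|\nabla Q(\nu)|$. Choose a unit vector $\mathbf e$ with $\nabla Q(\nu)=-p_1\mathbf e$, and use the notation of Lemma~\ref{turan}. By the Neyman--Pearson lemma, the indicator of $A_R$ minimizes
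\[
\E\bigl[\tilde\psi\,\{W+2(1-\omega)R\,\mathbf e\cdot Z\}\bigr]
\]
over all $\tilde\psi$ with $0\le\tilde\psi\le1$ and $\E\tilde\psi=\beta$. The minimizer is unique up to null sets. Call the minimum $j(R)$. Then
\begin{equation}\label{NP}
\E[\psi W]\ge j(R)+2(1-\omega)Rp_1\qquad\text{for all }R\ge0 .
\end{equation}
As a minimum of affine functions, $j$ is concave, and $j'(R)=-2(1-\omega)p(R)$.

Let $R_0=\sqrt{2\xi(\nu)}$ and $s=-q'(\xi(\nu))>0$. The event $A_{R_0}$ is acceptance by the reference test at the mean $\nu_0=R_0\mathbf e$. By \eqref{pR}, the value of $p(R)/R$ at $R_0$ is $s$. Lemma~\ref{turan} then gives $p(R)\ge sR$ for $R\le R_0$, and $p(R)\le sR$ for $R\ge R_0$. On either side of $R_0$, integration yields
\[
j(R)\ge j(R_0)-(1-\omega)s(R^2-R_0^2).
\]
Put $p_0=sR_0$, so that $j(R_0)=\E[W;A_{R_0}]-2(1-\omega)p_0^2/s$. Taking $R=p_1/s$ in \eqref{NP}, we obtain
\begin{equation}\label{quad}
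\E[\psi W]-(1-\omega)p_1^2/s\ \ge\ \E[W;A_{R_0}]-(1-\omega)p_0^2/s .
\end{equation}

\medskip\noindent\textbf{Part III: Linearization.}
The reference test is itself reduced, with acceptance probability $Q_0(\cdot)=q(|\cdot|^2/2)$. We have $Q_0(\nu_0)=Q(\nu)$ and $|\nabla Q_0(\nu_0)|=p_0$. Applying \eqref{moment} to both sides of \eqref{quad} gives
\[
\Bigl[\mathcal AQ-\frac{1-\omega}{s}|\nabla Q|^2\Bigr](\nu)\ \ge\
\Bigl[\mathcal AQ_0-\frac{1-\omega}{s}|\nabla Q_0|^2\Bigr](\nu_0).
\]
By the chain rule and \eqref{link}, the left side equals
\[
q'(\xi)\Bigl\{\mathcal A\xi+\Bigl(\frac{q''}{q'}(\xi)+1-\omega\Bigr)|\nabla\xi|^2\Bigr\}
=\frac{q'(\xi)}{\Phi'(\xi)}\,\mathcal AU(\nu).
\]
The same calculation and \eqref{ode} show that the right side equals $\{q'(\xi)/\Phi'(\xi)\}\,2a\Phi(\xi)$. Since $q'/\Phi'<0$, we conclude that $\mathcal AU\le2aU$.

Finally, suppose that $\xi(\nu_1)=0$. Then $\nu_1$ is a local maximum of $Q$, so $p_1=R_0=0$ there. If also $\mathcal LU(\nu_1)=0$, equality holds in \eqref{NP} at $R=0$. By uniqueness, $\psi(\nu_1+Z,S)$ is almost surely the indicator of $\{W\le t\}$. This gives the stated form of $Q$.
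\end{proof}

The last lemma explains why the trace of $C_d^{-1}$ appears. We use the maximum principles and the Schauder theory for operators with a nonpositive zero-order coefficient (Gilbarg and Trudinger, 2001, Chapters 3 and 6).

\begin{lemma}\label{dirichlet}
Let $\Sigma$ be positive definite with $\tr\Sigma=K$, let $x_0>0$, and let $\mathcal E=\{\nu:\nu\T\Sigma\nu<2x_0\}$. Let $u$ solve $\mathcal Lu=0$ in $\mathcal E$ with $u=1$ on $\partial\mathcal E$. Then
\[
u(\nu)\ge u(0)\ge1/\Phi(x_0),\qquad\nu\in\mathcal E .
\]
\end{lemma}

\begin{proof}
\textbf{Part I: The minimum is at the centre.}
We may take $\Sigma$ diagonal. The solution is unique and smooth up to the boundary. It is even in each coordinate and satisfies $u\le1$. The derivative $\partial_iu$ solves $(\mathcal A+\omega-2a)\partial_iu=0$, where $\omega-2a<0$. It vanishes on $\{\nu_i=0\}$. On $\partial\mathcal E\cap\{\nu_i>0\}$ it is nonnegative, because $\nabla u$ is a nonnegative multiple of the outward normal. The maximum principle gives $\partial_iu\ge0$ on $\mathcal E\cap\{\nu_i>0\}$. Hence $u\ge u(0)$.

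\medskip\noindent\textbf{Part II: A monotone ratio.}
With $v=\Phi'$ and $x_s=(1-s)x_0+sx$, define
\[
J(x)=\int_0^1s^b\,v(sx)\,ds,\qquad D(x)=\int_0^1v(x_s)\,ds .
\]
We claim that $D/J$ is nonincreasing on $[0,\infty)$. Fix $x>0$. Let $\E_1$ and $\E_2$ denote expectations over $s\in(0,1)$ with densities proportional to $s^bv(sx)$ and $v(x_s)$. Since $x_s\ge sx$, Lemma~\ref{riccati} gives
\[
J'/J=\E_1[sL(sx)],\qquad D'/D=\E_2[sL(x_s)]\le\E_2[sL(sx)].
\]
The ratio of the second density to the first is decreasing in $s$, since its logarithmic derivative is
\[
x\{L(x_s)-L(sx)\}-x_0L(x_s)-b/s<0 .
\]
The function $s\mapsto sL(sx)$ is nondecreasing, again by Lemma~\ref{riccati}. Hence $\E_2[sL(sx)]\le\E_1[sL(sx)]$, which proves the claim.

\medskip\noindent\textbf{Part III: An explicit comparison function.}
By \eqref{vode}, the Taylor coefficients of $v$ satisfy
\[
(i+1)(i+b+1)v_{i+1}=(a-\omega-\omega i)v_i .
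\]
Those of $J$ are $v_i/(i+b+1)$, and it follows that
\begin{equation}\label{Jode}
xJ''+(b+2+\omega x)J'=(a-\omega)J .
\end{equation}
Write $x=|\nu|^2/2$ and $N(\nu)=\nu\T(\Sigma-I)\nu/2$. Because $\tr\Sigma=K$, the quadratic form $N$ is harmonic. Thus
\[
\mathcal L[J(x)N]=2N\{xJ''+(b+2+\omega x)J'-(a-\omega)J\}=0 .
\]
Put $\gamma=D(x_0)/J(x_0)$ and
\[
\Psi(\nu)=\Phi(x)+\gamma J(x)N(\nu).
\]
Then $\mathcal L\Psi=0$ and $\Psi(0)=1$. On $\partial\mathcal E$ we have $N=x_0-x$. Since $\Phi(x_0)-\Phi(x)=(x_0-x)D(x)$, Part II gives
\[
\Psi-\Phi(x_0)=(x_0-x)J(x)\Bigl\{\frac{D(x_0)}{J(x_0)}-\frac{D(x)}{J(x)}\Bigr\}\le0\qquad\text{on }\partial\mathcal E .
\]
By the maximum principle, $\Psi\le\Phi(x_0)u$ in $\mathcal E$. Evaluating at the origin completes the proof.
\end{proof}

We now prove Theorem~\ref{bound}.

\begin{proof}
The lower bound in \eqref{main} is the guaranteed power of the $F$-test. For the upper bound, put $\Sigma=h(d)C_d^{-1}$ and $x_0=c^2h(d)/2$. Then $\tr\Sigma=K$, and the contour $|\tau|=c\sigma$ is the boundary of the ellipsoid $\mathcal E$ of Lemma~\ref{dirichlet}.

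Suppose that $M_{\alpha,c}(d)\ge\Pw_\alpha(2x_0)$. We show that equality holds and that $\Sigma=I$, which proves both assertions.

Take $Q$ from Lemma~\ref{reduce}. Then $Q(0)\ge1-\alpha$, whereas
\[
Q\le1-M_{\alpha,c}(d)\le1-\Pw_\alpha(2x_0)<1-\alpha\qquad\text{on }\partial\mathcal E .
\]
So $\psi$ is not almost everywhere $0$ or almost everywhere $1$, and hence $0<Q<1$. The maximum of $Q$ over $\bar{\mathcal E}$ is attained at an interior point $\nu_1$. Choose as reference the $F$-test of level $\alpha'=1-Q(\nu_1)\le\alpha$. Then $q(0)=Q(\nu_1)$, and $\xi$ and $U$ are defined on $\bar{\mathcal E}$. On the boundary,
\begin{equation}\label{chain}
q(\xi)=Q\le1-M_{\alpha,c}(d)\le1-\Pw_\alpha(2x_0)\le1-\Pw_{\alpha'}(2x_0)=q(x_0).
\end{equation}
Thus $\xi\ge x_0$ and $U\ge\Phi(x_0)$ on $\partial\mathcal E$. By Lemma~\ref{super} and the maximum principle, $U\ge\Phi(x_0)u$ in $\mathcal E$. Lemma~\ref{dirichlet} now gives
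\[
1=U(\nu_1)\ge\Phi(x_0)u(\nu_1)\ge\Phi(x_0)u(0)\ge1 .
\]

The nonnegative supersolution $U-\Phi(x_0)u$ therefore vanishes at an interior point. By the strong maximum principle it vanishes identically. It follows that $\xi=x_0$ on $\partial\mathcal E$, so equality holds throughout \eqref{chain} and $M_{\alpha,c}(d)=\Pw_\alpha(2x_0)$.

It also follows that $\mathcal LU(\nu_1)=0$. By Lemma~\ref{super}, $\xi(\nu)=|\nu-\nu_1|^2/2$. Hence $\partial\mathcal E$ is a sphere, and $\Sigma=I$.
\end{proof}

\section*{Proof of Theorem~\ref{sharp}}

\begin{proof}
Rotate coordinates so that $C_d=\operatorname{diag}(c_1,\dots,c_K)$. Choose the index $i$ at random with probability $h(d)/(Kc_i)$; these probabilities sum to one. Then apply the two-sided level $\alpha$ $t$-test to $X_i$, or the $z$-test if $f=\infty$.

Let $s_k(\alpha)$ be the derivative at $\lambda=0$ of the power of the $F$-test with $(k,f)$ degrees of freedom. Since $\nu_i^2=c_i\tau_i^2/\sigma^2$, the power of our test on the contour $|\tau|=c\sigma$ is
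\[
\alpha+s_1(\alpha)\,c^2h(d)/K+O(c^4),
\]
uniformly in the direction of $\tau$. The power increases along rays, so its infimum over $\Delta_c$ is attained on this contour. On the other hand,
\[
\Pw_\alpha(c^2h')=\alpha+s_K(\alpha)\,c^2h'+O(c^4).
\]
It therefore suffices to show that $Ks_K(\alpha)/s_1(\alpha)\to1$ as $\alpha\to0$.

We have $s_k=-q'(0)/2$, where $q'$ is given by \eqref{qprime} with $b=k/2$. If $f<\infty$, then $\omega\to1$ and $\alpha\sim(1-\omega)^{f/2}/\{(f/2)B(b,f/2)\}$, so $ks_k\sim\alpha f/2$. If $f=\infty$, then $\alpha\sim a^{b-1}e^{-a}/\Gamma(b)$, so $ks_k\sim\alpha a\sim\alpha\log(1/\alpha)$. Neither expression depends on $k$.
\end{proof}

\section*{Proof of Remark~\ref{onedf}}

\begin{proof}
Let $\Sigma=h(d)C_d^{-1}\ne I$ and $\lambda=c^2h(d)$. Consider the test that rejects when $S<\varepsilon^2X\T\Sigma X$. By Anderson's (1955) theorem, its power increases along rays. Since $f=1$, the power equals
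\[
\varepsilon\sqrt{2/\pi}\;\E\{(\nu+Z)\T\Sigma(\nu+Z)\}^{1/2}+O(\varepsilon^3),
\]
uniformly for bounded $\nu$. Choose $\varepsilon$ to give level $\alpha$. Jensen's inequality yields
\[
\liminf_{\alpha\to0}\frac{M_{\alpha,c}(d)}{\alpha}\ge\frac{\sqrt\lambda}{\E(Z\T\Sigma Z)^{1/2}} .
\]
The same expansion with $\Sigma=I$ yields
\[
\lim_{\alpha\to0}\frac{\Pw_\alpha(\lambda)}{\alpha}\le\frac{\sqrt{\lambda+K}}{\E|Z|}.
\]
Averaging over permutations of the eigenvalues of $\Sigma$, and using the strict concavity of the square root, gives $\E(Z\T\Sigma Z)^{1/2}<\E|Z|$. Thus the bound fails for large $c$ and small $\alpha$.
\end{proof}

\section*{Proof of Theorem~\ref{char}}

For fixed $f$, the quantity $M_{\alpha,c}(d)$ depends only on the eigenvalues of $C_d$. It is nondecreasing in each of them, because the set $\{\nu:\sum_i\nu_i^2/c_i\ge c^2\}$ shrinks as the $c_i$ increase. We may thus write $M_{\alpha,c}(C)$, a function that is monotone in the Loewner order. The statement about convex classes requires the following lemma.

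\begin{lemma}\label{improve}
If $B$ is symmetric and $\tr B>0$, then $M_{\alpha,c}(I+\varepsilon B)>\Pw_\alpha(c^2)$ for all sufficiently small $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $G$ be symmetric with $\tr G=0$. Consider the test that rejects when $X\T(I+\varepsilon G)X>k_\varepsilon S$, where $S=1$ if $f=\infty$ and $k_\varepsilon$ gives level $\alpha$. A linear change of variables and the implicit function theorem show that $k_\varepsilon$ and the power are smooth in $(\varepsilon,\nu)$.

By rotational invariance, the derivative of the size in $\varepsilon$ at $0$, with the threshold fixed, is a multiple of $\tr G$. Hence $k_\varepsilon$ has derivative zero at $0$. Similarly, at $\nu=cz$ with $|z|=1$, the derivative of the power is $\gamma\,z\T Gz$ for a constant $\gamma$ that depends on neither $z$ nor $G$.

To see that $\gamma>0$, take $G=zz\T-I/K$. The derivative is then a positively weighted integral, over radii $R>0$, of
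\[
\operatorname{Cov}\bigl\{(z\cdot\hat x)^2,\ \cosh(cR\,z\cdot\hat x)\bigr\},
\]
where $\hat x$ is uniform on the unit sphere. This covariance is positive, because both variables increase strictly with $|z\cdot\hat x|$ and $K\ge2$.

The contour consists of the points $\nu=c(I+\varepsilon B)^{1/2}z$ with $|z|=1$. At these points the power is
\[
\Pw_\alpha(c^2)+\varepsilon\{c^2\Pw_\alpha'(c^2)\,z\T Bz+\gamma\,z\T Gz\}+O(\varepsilon^2),
\]
uniformly in $z$. Choose $G=-\gamma^{-1}c^2\Pw_\alpha'(c^2)\{B-(\tr B/K)I\}$. The coefficient of $\varepsilon$ becomes the positive constant $c^2\Pw_\alpha'(c^2)\tr B/K$. By Anderson's theorem the power increases along rays, which completes the proof.
\end{proof}

We now prove Theorem~\ref{char}.

\begin{proof}
Assume (ii). For every connected $d\in\mathcal D$, Theorem~\ref{bound} gives
\[
M_{\alpha,c}(d)\le\Pw_\alpha(c^2h(d))\le\Pw_\alpha(c^2h(d^*))=\Pw_\alpha(c^2e(d^*)).
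\]
The last term exceeds $\alpha$ and is the guaranteed power of $d^*$ with the $F$-test. Equality throughout forces $C_d=h(d^*)I=C_{d^*}$. This proves (i) and the strict inequality.

Assume (i). Theorem~\ref{sharp} shows that no connected $d\in\mathcal D$ has $h(d)>e(d^*)$. Taking $d=d^*$ gives $h(d^*)=e(d^*)$, and (ii) follows.

Clearly (i) implies (iii). Assume (iii) with $\mathcal D$ convex, and rescale $\tau$ and $c$ so that $e(d^*)=1$. Then $M_{\alpha,c}(d)\le\Pw_\alpha(c^2)$ for all $d\in\mathcal D$. If $C_{d^*}\ne I$, then $B=C_{d^*}-I$ has positive trace and $C_{d^*}\succeq I+\varepsilon B$ for $0<\varepsilon\le1$. This contradicts Lemma~\ref{improve}, so $C_{d^*}=I$.

If some $d$ had $h(d)>1$, then $B=C_d-I$ would have positive trace, since the arithmetic mean is at least the harmonic mean. By convexity, $\mathcal D$ would contain designs with information at least $I+\varepsilon B$. This again contradicts Lemma~\ref{improve}. Hence (ii) holds.
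\end{proof}

\section*{Proof of Theorem~\ref{crt} and Corollary~\ref{icc}}

\begin{proof}
Here $C_d^{-1}=P\operatorname{diag}(w_\ell^{-1})P\T$, and every diagonal entry of $P\T P$ is $K/(K+1)$. Hence
\[
h(d)=(K+1)\Big/\sum_\ell w_\ell^{-1}.
\]
Variance balance means that $w_i^{-1}+w_j^{-1}$ is the same for all $i\ne j$. As there are at least three arms, this holds exactly when the $w_\ell$ are equal.

Both classes of designs are convex. Indeed, $\tau\T C_d\tau=\min_z\sum_\ell w_\ell(\theta_\ell-z)^2$ is concave and nondecreasing in $w$. Moreover, $w_\ell$ is linear in $\pi_\ell$ in Case 1, and in Case 2
\[
w_\ell=m\Bigl(\frac{\rho_\ell}{\pi_\ell}+\frac{1-\rho_\ell}{\pi_\ell n_\ell}\Bigr)^{-1}
\]
is concave in $(\pi_\ell,\pi_\ell n_\ell)$.

\smallskip\noindent\textbf{Case 1.} The Cauchy--Schwarz inequality gives $\sum_\ell(\pi_\ell r_\ell)^{-1}\ge(K+1)B_1$, with equality only for $\pi_\ell\propto r_\ell^{-1/2}$. This unique $A$-optimal design is variance balanced exactly when the $r_\ell$ are equal.

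\smallskip\noindent\textbf{Case 2.} The same inequality gives
\[
\sum_\ell\frac{\rho_\ell}{\pi_\ell}+\sum_\ell\frac{1-\rho_\ell}{\pi_\ell n_\ell}
\ge\Bigl(\sum_\ell\sqrt{\rho_\ell}\Bigr)^2+\frac1\eta\Bigl(\sum_\ell\sqrt{1-\rho_\ell}\Bigr)^2=(K+1)B_2,
\]
with equality only for $\pi_\ell\propto\sqrt{\rho_\ell}$ and $\pi_\ell n_\ell\propto\sqrt{1-\rho_\ell}$. This unique $A$-optimal design has $m/w_\ell=(H\mathbf 1)_\ell$. It is therefore variance balanced exactly when the row sums of $H$ are equal. In that event $B_2=\Lambda$, so it is the equal-precision design.

\smallskip
In both cases, Theorems~\ref{bound} and~\ref{char} now give Theorem~\ref{crt}.

For Corollary~\ref{icc}, restrict the model by fixing $\sigma_\epsilon$. This can only increase the best guaranteed power. The within-cluster deviations then have a known distribution and are independent of the cluster means, so they serve only as randomization. The cluster means form a one-way layout with $f=m-K-1\ge2$ and unknown variance $\sigma^2=\sigma_u^2+\sigma_\epsilon^2/n\ge\sigma_\epsilon^2/n$.

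By Theorem~\ref{bound}, a connected allocation cannot guarantee more than $\Pw_\alpha(c^2h(d))$, where $h(d)$ is the harmonic mean of the numbers of clusters in the arms. Equal allocation uniquely maximizes this harmonic mean. With the $F$-test on cluster means, it attains the bound for every $\sigma_\epsilon$.
\end{proof}

\end{document}
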